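\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{goal}[theorem]{Goal}
\newcommand{\mic}{\mathrm{MIC}}
\newcommand{\micstar}{\mathrm{MIC}_*}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of Consistency for the\\ Maximal Information Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lazarsfeld and Johnson \cite{lj21} showed that the Maximal Information
  Coefficient (MIC) of $n$ sample points converges to its population value
  $\micstar$ when grids are limited to $O(n^\alpha)$ cells with $\alpha < 1/2$.
  We give a short proof of their theorem from a single binomial tail bound.
  The same proof covers every $\alpha < 1$, which answers the question they
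  left open.
\end{abstract}

\section{Introduction}

The Maximal Information Coefficient (MIC) of Reshef et al.\ \cite{reshef11}
scores the dependence in a set of $n$ points in the plane. It is the largest
normalized mutual information obtainable by binning the points with a grid of
at most $B(n)$ cells. Its population counterpart $\micstar$ was defined in
\cite{reshef16}, where MIC was claimed to be a \textit{consistent estimator} of
$\micstar$ whenever $B(n) \to \infty$ and $B(n) = O(n^\alpha)$ for some
$\alpha < 1$. Lazarsfeld and Johnson \cite{lj21} found an error in the proof,
repaired it for $\alpha < 1/2$, and asked whether the original range is
correct. Their range excludes the customary setting $B(n) = n^{0.6}$.

This note gives a simpler proof of their main result
\cite[Theorem 5]{lj21}, and the proof applies to every $\alpha < 1$.
The idea is to shrink each cell of a grid to the bounding box of the sample
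points inside it. This preserves the cell's empirical mass and cannot increase
its true mass. Since a box is determined by four sample points, one union bound
over lists of sample indices then handles all grids of all permitted sizes.
We need no auxiliary grid, no assumption on the distribution, and no lemma from
\cite{reshef16} or \cite{lj21}.

Section~\ref{sec:prelims} gives the definitions,
Section~\ref{sec:earlier} reviews the earlier arguments and the ideas we
borrow, and Section~\ref{sec:proof} contains the entire proof.

\section{Preliminaries}
\label{sec:prelims}

Let $P$ be the law of a pair $(X,Y)$ of real random variables, and let
$D_n = (Z_1, \dots, Z_n)$ consist of independent draws from $P$.
For $A \subseteq \mathbb{R}^2$, write $P_n(A)$ for the fraction of indices $i$
with $Z_i \in A$.

A \textit{rectangle} is a product of two intervals of any kind (possibly
unbounded, degenerate, or empty). The entropy of a distribution $Q$ on a finite
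partition $\cR$ of the plane into rectangles is
\[
  H(Q, \cR) = \sum_{R \in \cR} \eta(Q(R)),
  \qquad \text{where } \eta(x) = -x \log_2 x \text{ and } \eta(0) = 0.
\]
For $k, \ell \ge 2$, a $k \times \ell$ \textit{grid} $G$ divides the vertical
axis into $k$ intervals and the horizontal axis into $\ell$ intervals.
Its rows, its columns, and its cells form three partitions of the plane, each
into at most $k\ell$ rectangles. The mutual information of $Q$ on $G$ is
\begin{equation}
  I(Q|_G) = H(Q, \text{rows}) + H(Q, \text{columns}) - H(Q, \text{cells}).
  \label{eq:mi}
\end{equation}
The population and sample \textit{characteristic matrices} have entries
\begin{equation}
  M_{k,\ell} = \sup_{G:\, k \times \ell} \frac{I(P|_G)}{\log_2 \min\{k,\ell\}},
  \qquad
  \widehat M_{k,\ell} = \sup_{G:\, k \times \ell}
  \frac{I(P_n|_G)}{\log_2 \min\{k,\ell\}},
  \label{eq:matrices}
\end{equation}
all of which lie in $[0,1]$. The two statistics are
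\[
  \micstar(X,Y) = \sup_{k,\ell} M_{k,\ell},
  \qquad
  \mic(D_n) = \max_{k\ell \le B(n)} \widehat M_{k,\ell}.
\]
We take $B(n)$ to be an integer and at least $4$, the size of the smallest grid.

The one concentration inequality we use is Hoeffding's bound \cite{hoeffding}
for a binomial random variable: for $p \in [0,1]$ and $t > 0$,
\begin{equation}
  \Pr[\, \Bin(n,p) \ge n(p+t) \,] \le e^{-2nt^2}.
  \label{eq:hoeffding}
\end{equation}

\section{Earlier Arguments}
\label{sec:earlier}

The difficulty in comparing $M$ with $\widehat M$ is that there are infinitely
many grids, and the best one depends on the sample. We describe here how this
has been handled before. Nothing in this section is needed for our proof.

\paragraph*{Approximation by a common grid}
Both \cite{reshef16} and \cite{lj21} fix, for each $(k,\ell)$, a finer grid
$\Gamma$ whose rows have equal $P$-mass and whose columns have equal $P$-mass.
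They then move the lines of an arbitrary grid onto lines of $\Gamma$.
In \cite{lj21}, $\Gamma$ has $C = k\ell n^{2\epsilon}$ cells, and the proof
requires:
\begin{enumerate}
\item a bound on the change in mutual information when the lines move, adapted
  from \cite[Lemma 36]{reshef16};
\item bounds on the true and empirical mass of the cells of $\Gamma$ that those
  lines cross;
\item a total variation bound on $\Gamma$, with separate arguments for cells of
  large and small mass;
\item a continuity bound for mutual information
  \cite[Proposition 40]{reshef16};
\item a choice of $\epsilon$ and a further union bound over $(k,\ell)$.
\end{enumerate}
The same argument is reused for a variant of MIC in \cite{lja22}, again with
$\alpha < 1/2$. That restriction enters in step 3, where the sum of the square
roots of the cell masses is bounded by $C$. Cauchy--Schwarz would improve this
to $\sqrt{C}$, but would leave all five steps in place. Our proof has no
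counterpart of steps 1, 2, and 5. It replaces step 3 with one application of
\eqref{eq:hoeffding}, and step 4 with a bound on the derivative of $\eta$.

\paragraph*{Vapnik--Chervonenkis theory}
Lugosi and Nobel \cite{ln96} bound the $L_1$ error of $P_n$ uniformly over a
family of partitions, in terms of the growth function of the family.
Silva and Narayanan \cite{sn10} use such bounds to estimate mutual information
from data-dependent partitions. For grids, the Lugosi--Nobel inequality gives
an estimate that could take the place of our Lemma~\ref{lemma:partition}, so
estimates of that kind are not new. However, that route leaves the uniformity
to the Vapnik--Chervonenkis inequality and the symmetrization argument behind
it. We prove the uniformity directly.

\paragraph*{Sample compression}
Describing a data-dependent set by a few sample points and taking a union bound
over their indices is the method of Littlestone and Warmuth \cite{lw86}.
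The four extreme points in a rectangle are its standard example
\cite{warmuth03}, and its combination with Hoeffding's bound is also known
(see, e.g., \cite{ghs05}). The method ordinarily controls only the sets that
are rebuilt from the sample. Our observation is that this suffices for MIC.
Each box lies inside its rectangle, so a one-sided bound passes from the boxes
to the rectangles, and a one-sided bound is enough to control total variation.

\section{Simpler Consistency Proof}
\label{sec:proof}

\subsection{Overview of Argument}

Our target is the following statement, which for $\alpha < 1/2$ is
\cite[Theorem 5]{lj21}.

\begin{goal}
  \label{goal}
  Let $0 < \alpha < 1$ and $B(n) = O(n^\alpha)$. There is a constant $u > 0$
  such that, for every $(X,Y)$ and every $n$, with probability at least
  $1 - O(n^{-1.5})$,
  \[
    |M_{k,\ell} - \widehat M_{k,\ell}| = O(n^{-u})
    \quad \text{simultaneously for all } k\ell \le B(n).
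  \]
\end{goal}

Fix integers $n$ and $B$ with $4 \le B \le n$, and set
\[
  \delta = \sqrt{\frac{B \ln n}{n}},
  \qquad \text{so that} \qquad
  \frac{B}{n} \le \sqrt{\frac{B}{n}} \le \delta .
\]
We use two lemmas. The first compares $P_n$ with $P$ on all small partitions at
once, and the second converts an error in mass into an error in entropy.

\begin{lemma}
  \label{lemma:partition}
  With probability at least $1 - n^{-4B}$, every partition $\cR$ of the plane
  into at most $B$ rectangles satisfies
  \[
    \sum_{R \in \cR} |P_n(R) - P(R)| \le 12\delta .
  \]
\end{lemma}

\begin{lemma}
  \label{lemma:eta}
  For all $x, y \in [0,1]$, we have
  $|\eta(x) - \eta(y)| \le \left(|x-y| + \tfrac{1}{n}\right) \log_2 n$.
\end{lemma}

We prove these in Sections~\ref{sec:partition} and~\ref{sec:eta}, after
deriving the main theorem from them.

\begin{theorem}
  \label{thm:main}
  For every $(X,Y)$ and all integers $4 \le B \le n$, with probability at least
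  $1 - n^{-4B}$,
  \[
    \max_{k\ell \le B} |M_{k,\ell} - \widehat M_{k,\ell}|
    \;\le\; 39 \sqrt{\frac{B \ln n}{n}} \, \log_2 n .
  \]
  In particular, Goal~\ref{goal} holds for any $0 < u < (1-\alpha)/2$.
\end{theorem}

\begin{proof}
  Suppose the event in Lemma~\ref{lemma:partition} occurs. For any partition
  $\cR$ into at most $B$ rectangles, summing Lemma~\ref{lemma:eta} over its
  parts gives
  \[
    |H(P_n, \cR) - H(P, \cR)|
    \le \left(12\delta + \frac{B}{n}\right) \log_2 n
    \le 13\delta \log_2 n .
  \]
  If $G$ has at most $B$ cells, this applies to all three terms of
  \eqref{eq:mi}, so
  \[
    |I(P_n|_G) - I(P|_G)| \le 39\delta \log_2 n .
  \]
  Dividing by $\log_2 \min\{k,\ell\} \ge 1$ and taking suprema over $G$ as in
  \eqref{eq:matrices} proves the stated bound.

  For $B = B(n) = O(n^\alpha)$, the bound is
  $O(n^{-(1-\alpha)/2} \log^{3/2} n) = O(n^{-u})$, and it fails with probability
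  at most $n^{-16}$. The finitely many $n$ with $B(n) > n$ affect only the
  implied constant, since all entries lie in $[0,1]$.
\end{proof}

\begin{corollary}
  \label{cor:consistency}
  If $B(n) \to \infty$ and $B(n) = o(n / \log^3 n)$, then
  $\mic(D_n) \to \micstar(X,Y)$ almost surely, and hence in probability.
\end{corollary}

\begin{proof}
  The bound in Theorem~\ref{thm:main} tends to $0$, and the failure
  probabilities are summable. By the Borel--Cantelli lemma,
  $\mic(D_n) - \max_{k\ell \le B(n)} M_{k,\ell} \to 0$ almost surely.
  This maximum tends to $\micstar(X,Y)$ because $B(n) \to \infty$.
\end{proof}

\subsection{Lemma~\ref{lemma:partition} Proof}
\label{sec:partition}

Read a list of indices $\sigma \in \{1, \dots, n\}^{4B}$, with repeats allowed,
as $B$ groups of four. Each group has a \textit{box}, the smallest closed
rectangle containing the corresponding sample points. Let $A_\sigma$ be the
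union of these $B$ boxes. We first show that, with probability at least
$1 - n^{-4B}$,
\begin{equation}
  P_n(A_\sigma) - P(A_\sigma) \le 6\delta
  \quad \text{for every list } \sigma .
  \label{eq:boxes}
\end{equation}

\paragraph*{Bound for unions of boxes}
Fix $\sigma$, let $s \le 4B$ be the number of distinct indices in it, and
condition on the sample points with those indices. This fixes the set
$A_\sigma$ and its mass $p = P(A_\sigma)$, while the other $n-s$ points remain
independent draws from $P$. Thus $nP_n(A_\sigma)$ is conditionally distributed
as $s + \Bin(n-s, p)$, which is stochastically dominated by $4B + \Bin(n,p)$.
Since $4B \le 4\delta n$, the conditional probability that $\sigma$ violates
\eqref{eq:boxes} is at most
\[
  \Pr[\, \Bin(n,p) \ge n(p + 2\delta) \,] \le e^{-8n\delta^2} = n^{-8B}
\]
by \eqref{eq:hoeffding}. The same bound therefore holds unconditionally, and a
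union bound over the $n^{4B}$ lists gives \eqref{eq:boxes}.

\paragraph*{Bound for all partitions}
Assume \eqref{eq:boxes}, and let $\cR$ be any partition into at most $B$
rectangles. Let $A$ be the union of those $R \in \cR$ with $P_n(R) > P(R)$.
The differences $P_n(R) - P(R)$ sum to zero over $\cR$, so
\begin{equation}
  \sum_{R \in \cR} |P_n(R) - P(R)| = 2\,\bigl(P_n(A) - P(A)\bigr).
  \label{eq:one-sided}
\end{equation}
If $A$ is empty, we are done. Otherwise, each rectangle $R$ making up $A$
contains a sample point, because $P_n(R) > 0$. Choose a leftmost, a rightmost,
a lowest, and a highest sample point in $R$, not necessarily distinct.
Their box lies inside $R$ and contains every sample point in $R$.
List the indices of these groups of four, repeating a group if needed to reach
$B$ groups. The resulting list $\sigma$ has $A_\sigma \subseteq A$ and
$P_n(A_\sigma) = P_n(A)$. Hence
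\[
  P_n(A) - P(A) \le P_n(A_\sigma) - P(A_\sigma) \le 6\delta ,
\]
and \eqref{eq:one-sided} gives the lemma. \qed

\subsection{Lemma~\ref{lemma:eta} Proof}
\label{sec:eta}

On $[1/n, 1]$, the derivative $\eta'(x) = \log_2(1/x) - \log_2 e$ is a
difference of two numbers in $[0, \log_2 n]$, so $|\eta'(x)| \le \log_2 n$.
On $[0, 1/n]$, the function $\eta$ increases from $0$ to $(\log_2 n)/n$.
Both statements use $n > e$. Splitting the interval between $x$ and $y$ at
$1/n$, if it contains that point, and adding the two bounds proves the
lemma. \qed

\section{Conclusion}

Theorem~\ref{thm:main} recovers \cite[Theorem 5]{lj21} with explicit constants
that do not depend on the distribution. Corollary~\ref{cor:consistency}
establishes the consistency of MIC for the whole range $0 < \alpha < 1$ claimed
in \cite{reshef16}, including $B(n) = n^{0.6}$.

A known example (see \cite{ka13}) shows that the range cannot include
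$\alpha = 1$. Let $X$ and $Y$ be independent and uniform on $[0,1]$, and let $n$
be even. Almost surely, some $2 \times n$ grid has half of the points in each
row and one point in each column. With $B(n) = 2n$ this gives $\mic(D_n) = 1$,
whereas $\micstar(X,Y) = 0$. We have not tried to optimize the logarithmic
factor that separates this example from Corollary~\ref{cor:consistency}.

\end{document}
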